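\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SE}{\mathit{SE}}
\newcommand{\ME}{\mathit{ME}}
\newcommand{\GE}{\mathit{GE}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\KL}{\mathcal{D}}
\newcommand{\Fl}{\mathcal{F}}
\newcommand{\CA}[1]{C^{\forall}_{#1}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\sER}{\textup{succ-}\exists\mathbb{R}}
\newcommand{\cosER}{\textup{co-succ-}\exists\mathbb{R}}
\newcommand{\GEclass}{\mathrm{coNP}^{\mathrm{PP}^{\mathrm{PP}}}}

\title{Quantitative Information Flow of Probabilistic Programs --\\
Hardness and Possibilities of Comparison over All Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

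\begin{document}
\maketitle

\begin{abstract}
Yasuoka and Terauchi studied the problem of deciding whether one program leaks no more than another under every input distribution. For deterministic programs, they proved that the Shannon entropy, the min entropy and the guessing entropy all give the same $2$-safety relation, which is coNP-complete for loop-free boolean programs. We remove the assumption of determinism and classify the three problems for programs with finite domains that toss fair coins.

For loop-free boolean programs, the Shannon-entropy problem is complete for the complement of the succinct existential theory of the reals, the min-entropy problem is coNEXP-complete, and the guessing-entropy problem is $\GEclass$-complete. The first two lower bounds need only sixteen coins and one coin, respectively, and the coins may be shown to the attacker. They therefore apply to deterministic programs whose low security input is uniform and independent of the secret, and there they separate comparison from non-interference unconditionally. For explicit rational matrices, the same proof shows that the ``more capable'' order of channels is complete for the universal theory of the reals.

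On the positive side, when the observation for an input is its output distribution, the guessing-entropy problem remains a $2$-safety property for any number of coins. So does the Shannon-entropy problem for one public coin. In general, neither the Shannon-entropy problem nor the min-entropy problem is $k$-safety for any $k$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A program that reads a secret and produces a public output usually reveals something about the secret. Quantitative information flow measures how much, by the decrease in the attacker's uncertainty. The uncertainty is commonly expressed by the Shannon entropy~\cite{denning}, the min entropy~\cite{smith} or the guessing entropy~\cite{kopf}. We write $\SE[\mu](M)$, $\ME[\mu](M)$ and $\GE[\mu](M)$ for the resulting flows of a program $M$ under an input distribution $\mu$.

The distribution is rarely known, so one would like to show that a program $M_1$ leaks no more than a specification $M_2$ whatever the distribution is. For $\Fl\in\{\SE,\ME,\GE\}$, this is the \emph{universal comparison problem}
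\[
\CA{\Fl}=\{(M_1,M_2)\mid \forall\mu.\ \Fl[\mu](M_1)\le\Fl[\mu](M_2)\}.
\]
Yasuoka and Terauchi~\cite{yt} proved that, for deterministic programs, all three problems equal one relation $R$: any two secrets that $M_1$ distinguishes on a low security input are also distinguished by $M_2$ on that input. The relation $R$ is $2$-safety, so it can be checked by self composition~\cite{barthe,ta}. For loop-free boolean programs it is coNP-complete, like non-interference, whereas comparison under the uniform distribution is \#P-hard~\cite{yt}.

Many programs that protect secrets are randomized, and one coin already breaks the equivalence. Let the secret be two bits $H=(H_0,H_1)$, and take
\[
\begin{array}{l}
M_1\equiv r:=\mathsf{coin};\ \mathsf{if}\ r\ \mathsf{then}\ O:=(r,H)\ \mathsf{else}\ O:=(r,\bot)\\
M_2\equiv r:=\mathsf{coin};\ O:=(r,H_r).
\end{array}
\]
The Shannon entropy is subadditive, so $\SE[\mu](M_1)\le\SE[\mu](M_2)$ for all $\mu$. However, a uniform secret can be guessed in one try with probability $5/8$ after running $M_1$, and only with probability $1/2$ after running $M_2$. It is known that a single relation is recovered if one also quantifies over the attacker's gain function~\cite{alvim,mciver}. We are not aware of an earlier classification of the three original problems for probabilistic programs.

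This paper gives one. The table shows the class for which each problem is complete when restricted to loop-free boolean programs. The first column is the theorem of~\cite{yt}, and the others are proved here. A coin is \emph{public} if it is part of the output. The class $\sER$ is the analogue of NEXP for machines that compute with real numbers, and it lies between NEXP and EXPSPACE~\cite{bdlz}.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c|c}
 & no coins & one public coin & $c\ge16$ public coins, $c$ fixed & unrestricted\\ \hline
$\CA{\SE}$ & coNP & coNP & $\cosER$ & $\cosER$\\
$\CA{\ME}$ & coNP & coNEXP & coNEXP & coNEXP\\
$\CA{\GE}$ & coNP & coNP & coNP & $\GEclass$
\end{tabular}
\end{center}

The constructions behind the lower bounds give further negative results.
\begin{itemize}
\item Neither $\CA{\SE}$ nor $\CA{\ME}$ is a $k$-safety property for any $k$. For probabilistic programs, we count the output distribution on one input as one observation.
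\item Suppose that the programs are deterministic, that the low security input is uniform and independent of the secret, and that only the distribution of the secret is quantified. Then the Shannon-entropy and min-entropy comparisons are coNEXP-hard, and hence not in coNP. The gap with non-interference shown in~\cite{yt} for a fixed distribution depends on a complexity assumption, and this one does not.
\item The more capable order of K\"orner and Marton~\cite{km} is decidable for channels given by rational matrices, and it is complete for the universal theory of the reals.
\end{itemize}

Our positive results use a relation $R^*$ that extends $R$ and also looks at two secrets at a time.
\begin{itemize}
\item $\CA{\GE}=R^*$ for all probabilistic programs with finite domains. Thus the $2$-safety theorem of~\cite{yt} for the guessing entropy does not need determinism.
\item $\CA{\SE}=R^*$ for programs whose only randomness is one public coin.
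\end{itemize}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:hard} contains the hardness results, with the proof for the Shannon entropy, and Section~\ref{sec:pos} studies $R^*$. Earlier work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:concl} closes the paper. Auxiliary lemmas are collected in Appendix~\ref{app:lemmas}, and the remaining proofs in Appendix~\ref{app:proofs}.

\section{Preliminaries}
\label{sec:prelim}

All sample spaces are finite. Logarithms are natural, which affects no comparison. We write $\Ent$ for the Shannon entropy, $\MI$ for the mutual information, $\KL(\cdot\|\cdot)$ for the relative entropy, and $d(P,Q)=\frac12\sum_x|P(x)-Q(x)|$ for the total variation distance. The bracket $[\phi]$ is $1$ if $\phi$ holds and $0$ otherwise.

A program $M$ reads a high security input $h\in\mathbb H$ (the secret), a low security input $\ell\in\mathbb L$, and $c$ fair coins $r\in\{0,1\}^c$ that are independent of the inputs. It terminates with the output $M(h,\ell;r)$. We put $M(o|h,\ell)=\Pr_r[M(h,\ell;r)=o]$, and we omit $\ell$ when it is absent or fixed. The coins are \emph{public} if $r$ is a component of the output. Programs that are compared have the same $\mathbb H$ and $\mathbb L$.

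\begin{definition}[Quantitative Information Flow]
Let $\mu$ be a distribution of the inputs $(H,L)$, and let $O$ be the output of $M$. As in~\cite{yt},
\begin{align*}
\SE[\mu](M)&=\Ent(H|L)-\Ent(H|O,L),\\
\ME[\mu](M)&=\ln\mathcal V(H|O,L)-\ln\mathcal V(H|L),\\
\GE[\mu](M)&=\mathcal G(H|L)-\mathcal G(H|O,L).
\end{align*}
Here $\mathcal V(X|Y)=\sum_y\max_x\Pr[x,y]$ and $\mathcal G(X|Y)=\sum_y\sum_{i\ge1} i\Pr[x^y_i,y]$, where $x^y_1,x^y_2,\dots$ lists the values of $X$ in decreasing order of $\Pr[x,y]$.
\end{definition}

It is convenient to drop the normalization of $\mu$. For a vector $a=(a_h)_{h\in\mathbb H}\ge0$ with sum $s$, let
\[
u_{\SE}(a)=\sum_{h:\,a_h>0}a_h\ln\frac{s}{a_h},\qquad
u_{\ME}(a)=s-\max_h a_h,\qquad
u_{\GE}(a)=\sum_{\{h,h'\}}\min(a_h,a_{h'}),
\]
where the last sum is over unordered pairs of distinct secrets. For $\mu:\mathbb H\times\mathbb L\to\mathbb R_{\ge0}$, let
\[
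U_{\Fl}(\mu,M)=\sum_{\ell,o}u_{\Fl}\big((\mu(h,\ell)M(o|h,\ell))_{h\in\mathbb H}\big).
\]

\begin{lemma}\label{lem:hom}
$(M_1,M_2)\in\CA{\Fl}$ iff $U_{\Fl}(\mu,M_1)\ge U_{\Fl}(\mu,M_2)$ for all $\mu\ge0$. It suffices to check this for each low security input separately.
\end{lemma}
\begin{proof}
If $a_1\ge a_2\ge\cdots$, then $u_{\GE}(a)=\sum_i(i-1)a_i$. So for a distribution $\mu$, the three values $U_{\Fl}(\mu,M)$ are $\Ent(H|O,L)$, $1-\mathcal V(H|O,L)$ and $\mathcal G(H|O,L)-1$. The initial uncertainties do not depend on $M$. Finally, $U_{\Fl}$ is homogeneous of degree one in $\mu$ and is a sum over $\ell$.
\end{proof}

We adapt the notion of $k$-safety for pairs of programs from~\cite{yt} by putting output distributions in place of outputs. For deterministic programs, the observations are the usual input/output pairs.

\begin{definition}[$k$-Safety]
Let $[\![M]\!]=\{((h,\ell),M(\cdot|h,\ell))\mid h\in\mathbb H,\ell\in\mathbb L\}$. A set $C$ of pairs of programs is \emph{$k$-safety} if every $(M_1,M_2)\notin C$ has sets $\Gamma_1\subseteq[\![M_1]\!]$ and $\Gamma_2\subseteq[\![M_2]\!]$, each of size at most $k$, such that no $(M_1',M_2')\in C$ satisfies both $\Gamma_1\subseteq[\![M_1']\!]$ and $\Gamma_2\subseteq[\![M_2']\!]$.
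\end{definition}

For the complexity results, we use the loop-free boolean programs of~\cite{yt} with a coin statement added:
\[
M::=x:=\psi\mid x:=\mathsf{coin}\mid\mathsf{if}\ \psi\ \mathsf{then}\ M\ \mathsf{else}\ M\mid M;M.
\]
Here $\psi$ is a boolean formula. Input and output variables are designated, and variables other than inputs are initially false. These programs and boolean circuits with random inputs can be translated into each other in polynomial time. Completeness is always under polynomial-time many-one reductions.

The class $\ER$ consists of the problems reducible to the truth of existential sentences over $(\mathbb R,0,1,+,\cdot,<,\le,=)$, and $\forall\mathbb R$ consists of their complements. The class $\sER$ is defined in the same way, except that the sentence is given by a circuit~\cite{zbl}. The circuit maps the binary index of a node of the syntax tree to its label, its parent and its children, and variables are indexed like nodes. The class $\ER$ equals nondeterministic polynomial time on a real RAM, which can guess real numbers and do exact arithmetic and comparisons on them~\cite{ehm}. The class $\sER$ equals nondeterministic exponential time on the same machine~\cite[Lemma~2]{bdlz}. In particular, $\mathrm{NEXP}\subseteq\sER\subseteq\mathrm{EXPSPACE}$. We write $\cosER$ for the class of complements.

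\section{Hardness of Universal Comparison Problems}
\label{sec:hard}

For deterministic programs, a violation of a universal comparison can always be exhibited on two secrets. With coins, two of the three problems have no such bound.

\begin{theorem}\label{thm:ks}
Neither $\CA{\SE}$ nor $\CA{\ME}$ is a $k$-safety property for any $k>0$.
\end{theorem}

The proof, in Appendix~\ref{app:proofs}, uses the programs built for the next theorems.

\subsection{Complexities for Loop-free Boolean Programs}

\begin{theorem}\label{thm:se}
For loop-free boolean programs with coins, $\CA{\SE}$ is $\cosER$-complete. Hardness holds for programs with sixteen public coins and no low security input.
\end{theorem}

\begin{theorem}\label{thm:me}
For loop-free boolean programs with coins, $\CA{\ME}$ is $\mathrm{coNEXP}$-complete. Hardness holds for programs with one public coin and no low security input.
\end{theorem}

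\begin{theorem}\label{thm:ge}
For loop-free boolean programs with coins, $\CA{\GE}$ is $\GEclass$-complete. Under any fixed bound on the number of coins, it is $\mathrm{coNP}$-complete.
\end{theorem}

A low security input that is uniform and independent of the secret acts exactly as a string of public coins. The first two theorems therefore have a counterpart within the deterministic model of~\cite{yt}.

\begin{corollary}\label{cor:det}
Given deterministic loop-free boolean programs $M_1$ and $M_2$, consider deciding whether
\[
\Fl[\pi\times U](M_1)\le\Fl[\pi\times U](M_2)
\]
for every distribution $\pi$ on $\mathbb H$, where $U$ is uniform on $\mathbb L$. For $\Fl=\SE$ this is $\cosER$-complete, even with sixteen low security input bits. For $\Fl=\ME$ it is $\mathrm{coNEXP}$-complete, even with one such bit. Neither problem is in $\mathrm{coNP}$.
\end{corollary}

Assertion checking for loop-free boolean programs is in coNP. Hence no polynomial-time program transformation, whether self composition or any other, reduces these problems to it.

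The proofs also cover channels that are given explicitly. In that setting, $(M_1,M_2)\in\CA{\SE}$ says that $M_2$ is \emph{more capable} than $M_1$~\cite{km}.

\begin{corollary}\label{cor:mat}
For channels given as stochastic matrices with rational entries in binary, $\CA{\SE}$ is $\forall\mathbb R$-complete, $\CA{\ME}$ is $\mathrm{coNP}$-complete, and $\CA{\GE}$ is in $\mathrm P$.
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:se}}
\label{sec:seproof}

This subsection treats the Shannon entropy. The other two theorems and the corollaries are proved in Appendix~\ref{app:proofs}.

\paragraph{Upper bound.}
The difficulty is that the flows contain terms $p\ln p$ with $p$ unknown. We remove them by using the optimality conditions familiar from channel capacity~\cite[Theorem~4.5.1]{gallager}. Fix $\ell$. For a distribution $\pi$ on $\mathbb H$, let $\pi M_i$ be the distribution of the output of $M_i$. For $h$ in the support of $\pi$, put
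\[
\varphi_h(\pi)=\KL(M_2(\cdot|h)\,\|\,\pi M_2)-\KL(M_1(\cdot|h)\,\|\,\pi M_1).
\]

\begin{lemma}\label{lem:kkt}
Some $\pi$ has $\SE[\pi](M_1)>\SE[\pi](M_2)$ iff some $\pi$ has $\varphi_h(\pi)<0$ for all $h$ in its support.
\end{lemma}
\begin{proof}
Let $F(\pi)=\SE[\pi](M_2)-\SE[\pi](M_1)$. Then $F(\pi)=\sum_h\pi(h)\varphi_h(\pi)$, which gives the ``if'' direction. Conversely, let $\pi$ minimize the continuous function $F$, with $F(\pi)<0$. Among the distributions with the same support as $\pi$, the outputs of positive probability do not change, so $F$ is differentiable there. Its derivative in the direction that moves mass from $h'$ to $h$ is $\varphi_h(\pi)-\varphi_{h'}(\pi)$, and this must vanish. So the values $\varphi_h(\pi)$ on the support are all equal to their average $F(\pi)<0$.
\end{proof}

Write $M_i(o|h)=k_i(h,o)/Q$ with integers $k_i(h,o)$ and a common denominator $Q$. The condition $\varphi_h(\pi)<0$ is equivalent to
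\[
\prod_{o:\,k_2(h,o)>0}\Big(\frac{M_2(o|h)}{\pi M_2(o)}\Big)^{k_2(h,o)}
<\prod_{o:\,k_1(h,o)>0}\Big(\frac{M_1(o|h)}{\pi M_1(o)}\Big)^{k_1(h,o)},
\]
and all denominators are positive when $\pi(h)>0$. A real RAM can guess $\ell$ and $\pi$, clear the denominators, and check these inequalities by repeated squaring. The time is polynomial in the size of the two matrices. The matrices can be computed from the programs in exponential time, so the complement of $\CA{\SE}$ is in $\sER$.

\paragraph{Lower bound.}
A \emph{quadratic system} consists of powers of two $N,m,D$ and integers $q_j(a,b)\in[-D,D]$ for $0\le j<m$ and $0\le a,b<N$. For a probability vector $x=(x_0,\dots,x_{N-1})$, let
\[
q_j(x)=\sum_{a,b}q_j(a,b)x_ax_b,\qquad \rho(x)=\max_j|q_j(x)|.
\]
Call the system \emph{positive} if some such $x$ has $\rho(x)=0$ and $x_0>0$. Call it \emph{negative} if $x_0\le8\rho(x)$ for all such $x$. Lemma~\ref{lem:normal} turns a succinct sentence into a system, with a circuit for its coefficients, that is positive if the sentence is true and negative otherwise.

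Given a system, we express the difference of two flows as a penalty minus a reward. The penalty vanishes when the distribution of the secret encodes a solution $x$, and the reward is then positive if $x_0>0$. The main task is to show that, for a negative system, a \emph{constant} multiple of the penalty dominates the reward under every distribution.

Let $\Lambda\ge128(mD)^2$ be a power of two. The secret is $H=(X,S)$ with $S=(V,A,B)$, where
\[
X\in\{0,1\},\qquad V\in\mathbb Z_\Lambda,\qquad A,B\in\{0,\dots,N-1\}.
\]
Let $\sigma(V,A,B)=(V+1,B,A)$, and define the following functions of the secret:
\begin{align*}
S'&=S\ \text{if }X=0,\quad S'=\sigma(S)\ \text{if }X=1,\\
Y&=V\bmod2,\qquad Z=X\oplus Y,\\
J&=V\bmod m,\qquad \Theta=\lfloor V/m\rfloor\bmod D,\\
T_0&=(J,[\Theta<q_J(A,B)]),\qquad T_1=(J,[\Theta<-q_J(A,B)]),\qquad T=T_X,\\
E&=[\,Y=1\ \text{or}\ (X,V,A)=(1,0,0)\,].
\end{align*}
The reward is $\MI(X;E)$. The penalty is the sum of five nonnegative terms
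\[
\Pi=\MI(X;S)+\MI(X;S')+\MI(X;T)+\MI(Y;Z)+\Pi',
\]
where $\Pi'=\Ent(V|X)+\Ent(A|X)+\Ent(B|X)-\Ent(S|X)$. Put $K=5000$.

Expand each mutual information as $\MI(P;Q)=\Ent(P)+\Ent(Q)-\Ent(P,Q)$, and write
\[
\Pi'=\Ent(X,V)+\Ent(X,A)+\Ent(X,B)-2\Ent(X)-\Ent(X,S).
\]
Then $K\Pi-\MI(X;E)$ is a sum of $11K+1$ entropies minus a sum of $7K+2$ entropies, each of a function of $H$. Pad both lists with constant functions to length $2^{16}$, and call them $(f_r)$ and $(g_r)$, respectively. Both programs toss sixteen coins $r$. The program $M_2$ outputs $(r,f_r(H))$, and $M_1$ outputs $(r,g_r(H))$. For every distribution $\mu$ of $H$,
\begin{equation}\label{eq:diff}
\SE[\mu](M_2)-\SE[\mu](M_1)=2^{-16}\big(K\Pi-\MI(X;E)\big).
\end{equation}

Put $n=mD$, and note that $V\bmod n=J+m\Theta$. For a probability vector $x$, let $\pi_x$ be the distribution of $(V\bmod n,A,B)$ in which the components are independent, the first is uniform, and the other two have distribution $x$. Counting the values of $\Theta$ gives
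\begin{equation}\label{eq:q}
\pi_x\big(T_0=(j,1)\big)-\pi_x\big(T_1=(j,1)\big)=q_j(x)/n.
\end{equation}

\begin{lemma}\label{lem:complete}
If the system is positive, then $\MI(X;E)>K\Pi$ for some $\mu$.
\end{lemma}
\begin{proof}
Take $x$ with $\rho(x)=0$ and $x_0>0$. Let $X,V,A,B$ be independent, with $X$ and $V$ uniform and with $A$ and $B$ distributed as $x$. Then $\MI(X;S)=\MI(Y;Z)=\Pi'=0$. The distribution of $S$ is invariant under $\sigma$, so $\MI(X;S')=0$. By~\eqref{eq:q}, $T_0$ and $T_1$ have the same distribution, so $\MI(X;T)=0$. Thus $\Pi=0$. The probability of $E=1$ is $1/2$ given $X=0$, and $1/2+x_0/\Lambda$ given $X=1$. Hence $\MI(X;E)>0$.
\end{proof}

\begin{lemma}\label{lem:sound}
Let $\mu$ be a distribution of $H$. If the system is negative, or if the support of $\mu$ has at most $\Lambda/4$ elements, then $\MI(X;E)\le K\Pi$.
\end{lemma}
\begin{proof}
Let $w=\Pr[X=0]\Pr[X=1]$. If $w=0$, then $\MI(X;E)=0$. Otherwise, define $\delta\ge0$ by $\Pi=2w\delta^2$.

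Suppose first that $\delta>1/28$, so that $w<392\,\Pi$. The bit $Y$ is a function of $S$, and $Z$ is a function of $S'$. By Lemma~\ref{lem:xor},
\[
\MI(X;E)\le\Ent(X)\le4\Pi+12w\le4708\,\Pi\le K\Pi .
\]
From now on, assume that $\delta\le1/28$.

\emph{Step 1: the shape of $\mu$.}
Let $\nu_i$ be the distribution of $S$ given $X=i$, and let $v,x,x'$ be the marginals of $V,A,B$ under $\nu_0$. Lemma~\ref{lem:pinsker}(a), applied to the first three terms of $\Pi$, gives
\begin{equation}\label{eq:tv}
d(\nu_0,\nu_1)\le\delta,\qquad d(\nu_0,\sigma\nu_1)\le\delta,\qquad
\big|\nu_0(T_0=(j,1))-\nu_1(T_1=(j,1))\big|\le\delta
\end{equation}
for all $j$. Also $\Pi'\ge\Pr[X=0]\,\KL(\nu_0\|v\times x\times x')$ and $\Pr[X=0]\ge w$. So Pinsker's inequality gives
\begin{equation}\label{eq:prod}
d(\nu_0,v\times x\times x')\le\delta .
\end{equation}
By~\eqref{eq:tv}, $d(\nu_0,\sigma\nu_0)\le2\delta$. Projecting to $A$ gives $d(x,x')\le2\delta$. Now let $t$ divide $\Lambda$, and let $v_t$ be the distribution of $V\bmod t$ under $\nu_0$. Projecting to $V\bmod t$ gives
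\[
\tfrac12\sum_{i\in\mathbb Z_t}|v_t(i+1)-v_t(i)|\le2\delta .
\]
The left side is at least $\max v_t-\min v_t$, because two arcs of the cycle join a maximum to a minimum. Therefore
\begin{equation}\label{eq:unif}
|v_t(i)-1/t|\le2\delta\qquad\text{for all }i\in\mathbb Z_t.
\end{equation}

\emph{Step 2: $x_0\le\Lambda\delta$.}
If the support of $\mu$ has at most $\Lambda/4$ elements, then $\max v\ge4/\Lambda$. By~\eqref{eq:unif} with $t=\Lambda$, we get $\Lambda\delta\ge3/2>x_0$.

Suppose instead that the system is negative. By~\eqref{eq:unif}, $v_n$ is within distance $n\delta$ of uniform. Together with~\eqref{eq:prod} and $d(x,x')\le2\delta$, this shows that the distribution of $(V\bmod n,A,B)$ under $\nu_0$ is within distance $(n+3)\delta$ of $\pi_x$. By~\eqref{eq:tv},
\[
\big|\nu_0(T_0=(j,1))-\nu_0(T_1=(j,1))\big|\le2\delta .
\]
So~\eqref{eq:q} gives $|q_j(x)|/n\le2\delta+2(n+3)\delta\le10n\delta$ for every $j$. Hence $x_0\le8\rho(x)\le80n^2\delta\le\Lambda\delta$.

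\emph{Step 3: the reward.}
Let $e_i=\Pr[E=1|X=i]$ and $e=\Pr[E=1]$. We have $e_0=\nu_0(Y=1)$ and $e_1=\nu_1(Y=1\text{ or }V=A=0)$. By~\eqref{eq:tv}, \eqref{eq:prod}, \eqref{eq:unif} and Step~2, in this order,
\[
|e_1-e_0|\le\delta+\nu_0(V=A=0)\le2\delta+v(0)x_0\le4\delta+x_0/\Lambda\le5\delta .
\]
By~\eqref{eq:unif} with $t=2$, we have $|e_0-1/2|\le2\delta$. So $|e-1/2|\le7\delta\le1/4$, and $e(1-e)\ge3/16$. Lemma~\ref{lem:pinsker}(b) now gives
\[
\MI(X;E)\le\tfrac{16}{3}\,w\,(5\delta)^2=\tfrac{200}{3}\,\Pi\le K\Pi.\qedhere
\]
\end{proof}

Take $\Lambda=128(mD)^2$. All ranges are powers of two, so the secret is a bit string of polynomial length. The functions $f_r$ and $g_r$ have circuits of polynomial size, built from the circuit for the coefficients. Hence $M_1$ and $M_2$ can be constructed in polynomial time. By~\eqref{eq:diff} and Lemmas~\ref{lem:normal}, \ref{lem:complete} and~\ref{lem:sound}, the given sentence is true iff $(M_1,M_2)\notin\CA{\SE}$. This proves Theorem~\ref{thm:se}.

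\section{Comparing Two Secrets at a Time}
\label{sec:pos}

We now show which parts of the equivalence with $R$ do extend. Apart from the complexity statement in Theorem~\ref{thm:one}, the results of this section hold for all programs in the model of Section~\ref{sec:prelim}, with or without loops.

\begin{definition}
For $\ell\in\mathbb L$, distinct $h,h'\in\mathbb H$, and $a,b\ge0$, let
\[
e_M^{\ell,h,h'}(a,b)=\sum_o\min\big(aM(o|h,\ell),\,bM(o|h',\ell)\big).
\]
We write $R^*(M_1,M_2)$ if $e_{M_1}^{\ell,h,h'}(a,b)\ge e_{M_2}^{\ell,h,h'}(a,b)$ for all such $\ell,h,h',a,b$.
\end{definition}

We drop the superscripts when they are clear. For $a+b=1$, the number $e_M(a,b)$ is the least error probability in deciding between $h$ and $h'$ with priors $a$ and $b$. Thus $R^*$ is Blackwell's comparison of two-hypothesis experiments~\cite{blackwell}, applied to every pair of secrets. If the coins are public, then
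\begin{equation}\label{eq:public}
e_M(a,b)=\min(a,b)\cdot\Pr_r[M(h,\ell;r)=M(h',\ell;r)].
\end{equation}
In particular, $R^*=R$ on deterministic programs.

\begin{theorem}\label{thm:rge}
$\CA{\GE}=R^*$. Consequently, $\CA{\GE}$ is a $2$-safety property.
\end{theorem}

\begin{theorem}\label{thm:one}
On programs that toss at most one coin and make it public, $\CA{\SE}=R^*$. For loop-free boolean programs of this kind, $\CA{\SE}$ is $\mathrm{coNP}$-complete.
\end{theorem}

So, in contrast to the min entropy, the Shannon entropy needs more than one public coin to become hard. The next theorem determines all inclusions between the three problems. Its last sentence shows that they can differ only if both programs toss coins.

\begin{theorem}\label{thm:incl}
$\CA{\ME}\subsetneq\CA{\SE}\cap\CA{\GE}$, and neither of $\CA{\SE}$ and $\CA{\GE}$ contains the other. On pairs in which at least one program is deterministic, all three coincide with $R^*$.
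\end{theorem}

The proof of Theorem~\ref{thm:incl} is in Appendix~\ref{app:proofs}.

\subsection{Proofs of Theorems~\ref{thm:rge} and~\ref{thm:one}}

\begin{proof}[Proof of Theorem~\ref{thm:rge}]
Exchanging the sums in the definition of $U_{\GE}$ gives
\[
U_{\GE}(\mu,M)=\sum_\ell\sum_{\{h,h'\}}e_M^{\ell,h,h'}\big(\mu(h,\ell),\mu(h',\ell)\big).
\]
If $R^*(M_1,M_2)$ holds, then the inequality of Lemma~\ref{lem:hom} holds term by term. Conversely, if $\mu$ has weight $a$ on $(h,\ell)$, weight $b$ on $(h',\ell)$ and no other weight, then the sum is $e_M^{\ell,h,h'}(a,b)$. Finally, a failure of $R^*$ depends only on the output distributions at $(h,\ell)$ and $(h',\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Fix $\ell$. Let $M_1$ output $(r,P_r)$ and let $M_2$ output $(r,Q_r)$, where $P_0,P_1,Q_0,Q_1$ are functions of the secret. A program without a coin is treated as having two equal functions. The two flows are $\frac12(\Ent(P_0)+\Ent(P_1))$ and $\frac12(\Ent(Q_0)+\Ent(Q_1))$. By~\eqref{eq:public}, $R^*$ says that any two secrets agree on at least as many of $P_0,P_1$ as of $Q_0,Q_1$. Uniform distributions on two secrets show that $\CA{\SE}$ implies this condition.

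Conversely, assume the condition. Then $(P_0,P_1)$ is a function of $(Q_0,Q_1)$. Call a pair $(r,p)$ a \emph{cell}, and say that it contains the secrets with $P_r=p$. Every secret lies in exactly two cells.

Each fiber of $Q_0$ or $Q_1$ is contained in a cell. Indeed, any two of its elements agree on $P_0$ or on $P_1$. If two of them differ on $P_0$, then they agree on $P_1$. Every other element differs from one of the two on $P_0$, so $P_1$ is constant on the fiber.

Choose a containing cell for each fiber of $Q_r$. This defines a cell-valued function $F_r$ of $Q_r$. Under any distribution,
\begin{align*}
\Ent(Q_0)+\Ent(Q_1)&=\Ent(Q_0,Q_1)+\MI(Q_0;Q_1)\\
&\ge\Ent(P_0,P_1,F_0,F_1)+\MI(F_0;F_1)\\
&=\Ent(F_0)+\Ent(F_1)+\Ent(P_0,P_1|F_0,F_1).
\end{align*}
For a cell $\kappa$, let
\[
a_\kappa=\Pr[F_0=\kappa\ne F_1],\qquad b_\kappa=\Pr[F_1=\kappa\ne F_0],\qquad m_\kappa=\Pr[F_0=F_1=\kappa].
\]
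Let $n_{\kappa\lambda}$ be the probability that $F_0=F_1=\kappa$ and that the other cell of the secret is $\lambda$. If $F_0\ne F_1$, then these are the two cells of the secret, and they determine $(P_0,P_1)$. So, with $\eta(t)=-t\ln t$, the last expression equals
\[
\sum_\kappa\big(\eta(a_\kappa+m_\kappa)+\eta(b_\kappa+m_\kappa)-\eta(m_\kappa)\big)+\sum_{\kappa,\lambda}\eta(n_{\kappa\lambda}).
\]
By concavity of $\eta$, each term of the first sum is at least $\eta(a_\kappa+b_\kappa+m_\kappa)$. By subadditivity of $\eta$, the total is then at least
\[
\sum_\kappa\eta\Big(a_\kappa+b_\kappa+m_\kappa+\sum_\lambda n_{\lambda\kappa}\Big).
\]
The argument of $\eta$ here is the probability that the secret lies in $\kappa$. So this sum is $\Ent(P_0)+\Ent(P_1)$, as required. The complexity statement follows from Theorems~\ref{thm:rge} and~\ref{thm:ge}.
\end{proof}

\subsection{Checking $R^*$ via Self Composition}

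For a fixed number of coins, the verification method of~\cite{yt} extends to $R^*$. Suppose that both programs have $c$ public coins. Run each program on $(H,L)$ and on $(H',L)$ with every value of $r$, and then assert
\[
\sum_r\big[M_1(H,L;r)\ne M_1(H',L;r)\big]\ \le\ \sum_r\big[M_2(H,L;r)\ne M_2(H',L;r)\big].
\]
The result is a deterministic program with $2^{c+1}$ copies of each $M_i$. By~\eqref{eq:public}, it is safe iff $R^*(M_1,M_2)$. For coins that are not public, the same runs suffice, and the assertion is the finite list of inequalities in Lemma~\ref{lem:break}.

\subsection{Examples}
\label{sec:examples}

The pair in Section~\ref{sec:intro} lies in $\CA{\SE}$ but not in $\CA{\ME}$. Distinct secrets agree on at most one bit, so $e_{M_2}(a,b)\le\frac12\min(a,b)=e_{M_1}(a,b)$. Hence the pair also lies in $\CA{\GE}$.

Next, let $H\in\mathbb Z_3$. Let $M_1$ output $H$ or $\bot$ with equal probability, and let $M_2$ output $H$ or $H+1$ with equal probability. Both have $e_M(a,b)=\frac12\min(a,b)$ for every pair of secrets, so $(M_1,M_2)\in\CA{\GE}$. Under the uniform distribution, their Shannon flows are $\frac12\ln3$ and $\ln\frac32$. The first is larger, so $(M_1,M_2)\notin\CA{\SE}$.

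The last example is a standard one from broadcast channels (see~\cite{nair}). Let $H$ be a bit. Let $M_1$ flip it with probability $1/4$, and let $M_2$ replace it by $\bot$ with probability $3/4$. Then $e_{M_1}(1,1)=1/2<3/4=e_{M_2}(1,1)$, so $(M_1,M_2)\notin\CA{\GE}$. Put $p=\Pr[H=1]$ and $p'=1/4+p/2$, and let $\mathsf h$ be the binary entropy function. The Shannon flow of $M_2$ minus that of $M_1$ is $\mathsf h(p)/4-\mathsf h(p')+\mathsf h(1/4)$. This vanishes at $p=0$ and $p=1$, and its second derivative is $\frac1{4p'(1-p')}-\frac1{4p(1-p)}\le0$. So $(M_1,M_2)\in\CA{\SE}$.

\section{Related Work}
\label{sec:related}

The problems studied here, the relation $R$, and the classification for deterministic programs are due to Yasuoka and Terauchi~\cite{yt}. Malacaria~\cite{malacaria} gives a lattice-theoretic treatment of the deterministic equivalence. The closest work on probabilistic programs is that of Alvim et al.~\cite{alvim} and McIver et al.~\cite{mciver}. They show that comparison under a single measure is weaker than requiring $M_1$ to be a post-processing of $M_2$, and that quantifying over all gain functions as well gives exactly post-processing, which is Blackwell's order~\cite{blackwell}. The easy last part of Theorem~\ref{thm:incl} is in the spirit of the special cases treated in~\cite{alvim}. We keep the measure fixed and determine the cost of deciding the resulting order.

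Earlier complexity results on information flow mostly concern a fixed distribution or a numerical bound. They include PP-hardness for loop-free programs~\cite{ytbound,ytlive} and results for programs with loops or recursion~\cite{cch,cu,ckv}. With loops and a fixed distribution, bounding the Shannon flow of a probabilistic boolean program is PSPACE-complete~\cite{ckv}. Theorem~\ref{thm:se} shows that comparison over all distributions is coNEXP-hard even without loops. Gaboardi et al.~\cite{gnp} study differential privacy for the same class of loop-free programs, and our upper bound in Theorem~\ref{thm:ge} follows their counting argument.

Several ingredients of our proofs are borrowed. Encoding multiplication by probabilistic independence is standard in work on real arithmetic and probabilistic logic~\cite{hannula,bdlz}. Comparing the residual of a system with a tiny number obtained by repeated squaring, as in Lemma~\ref{lem:normal}, is a technique used by Schaefer and \v{S}tefankovi\v{c}~\cite{ss}. Forcing uniformity by the pairwise independence of $X$, $Y$ and $X\oplus Y$ appears, for instance, in the work of Li~\cite{li}, and Lemma~\ref{lem:xor} is a quantitative form of this idea. What our reduction adds is a realization of the constraints by a bounded number of entropies of functions of the secret, with an estimate that holds on the whole simplex. The coloring in the proof of Theorem~\ref{thm:me} resembles known reductions for rainbow paths~\cite{cfmy}. The random rescaling in the proof of Theorem~\ref{thm:incl} is the classical exponential race, also known as the Gumbel-max trick.

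\section{Conclusion}
\label{sec:concl}

For deterministic programs, the three universal comparison problems are one coNP-complete problem. For loop-free boolean programs with coins, they are complete for $\cosER$, coNEXP and $\GEclass$. The guessing entropy keeps its characterization by two secrets, and for a fixed number of coins it can still be checked by self composition. The min entropy loses the characterization at the first public coin. The Shannon entropy keeps it for one public coin and reaches its full complexity with sixteen. We have not determined the least number of public coins, between two and sixteen, at which this happens.

\appendix

\section{Supporting Lemmas}
\label{app:lemmas}

In the first two lemmas, $X$ is a random bit with $w=\Pr[X=0]\Pr[X=1]>0$.

\begin{lemma}\label{lem:pinsker}
\emph{(a)} If $T$ has distribution $P_i$ given $X=i$, then $\MI(X;T)\ge2w\,d(P_0,P_1)^2$.

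\emph{(b)} If $E$ is a bit with $e_i=\Pr[E=1|X=i]$ and $e=\Pr[E=1]\in(0,1)$, then
\[
\MI(X;E)\le\frac{w(e_1-e_0)^2}{e(1-e)}.
\]
\end{lemma}
\begin{proof}
Let $p=\Pr[X=1]$ and $P=(1-p)P_0+pP_1$. Then
\[
\MI(X;T)=(1-p)\KL(P_0\|P)+p\,\KL(P_1\|P),
\]
while $d(P_0,P)=p\,d(P_0,P_1)$ and $d(P_1,P)=(1-p)\,d(P_0,P_1)$. Note that $(1-p)p^2+p(1-p)^2=w$. Part (a) follows from Pinsker's inequality $\KL\ge2d^2$. Part (b) follows by taking $T=E$ and bounding each relative entropy by the $\chi^2$-divergence $(e_i-e)^2/(e(1-e))$.
\end{proof}

\begin{lemma}\label{lem:xor}
Let $Y$ be a bit, jointly distributed with $X$ in any way, and let $Z=X\oplus Y$. Then
\[
\Ent(X)\le\MI(X;Y)+\MI(X;Z)+4\,\MI(Y;Z)+12w .
\]
\end{lemma}
\begin{proof}
Let $t,c,a,b$ be the probabilities that $(X,Y)$ is $(0,0),(0,1),(1,0),(1,1)$, respectively, and let $p=a+b$. Complementing $X$ or $Y$, together with $Z$, changes no term of the claim. So we may assume $p\le1/2$ and $t\ge c$. Then $t\ge1/4$ and $p\le2w$.

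Both $\Pr[Y=1]=b+c$ and $\Pr[Z=1]=a+c$ are at most $p+c$. Keeping only the relative entropy for $X=1$ in $\MI(X;Y)$, we get
\[
\MI(X;Y)\ge\sum_y\Pr[X=1,Y=y]\ln\frac1{\Pr[Y=y]}-p\,\Ent(Y|X=1)\ge b\ln\frac1{p+c}-p\ln2 .
\]
In the same way, $\MI(X;Z)\ge a\ln\frac1{p+c}-p\ln2$. Since $p\ln(1+c/p)\le c$ and $\Ent(X)\le p\ln\frac1p+p$, adding the two bounds gives
\[
\Ent(X)\le\MI(X;Y)+\MI(X;Z)+c+(1+2\ln2)p .
\]

It remains to bound $c$. We have $\MI(Y;Z)=\sum(P\ln\frac PQ-P+Q)$, summed over the four values of $(Y,Z)$, where $P$ is the joint probability and $Q$ is the product of the marginals. Each term is nonnegative. The same fact with $Q/2$ in place of $Q$ shows that each term is at least $Q/2-P\ln2$. For the values $(1,0)$ and $(0,1)$, the joint probabilities are $b$ and $a$, and in both cases $Q\ge ct\ge c/4$. Hence $\MI(Y;Z)\ge c/4-p\ln2$. The claim follows because $(1+6\ln2)p\le6p\le12w$.
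\end{proof}

We use two published bounds from real algebraic geometry.

\begin{lemma}\label{lem:real}
There is an absolute constant $c$ such that the following holds for every $P\in\mathbb Z[z_1,\dots,z_n]$ of degree at most $4$ whose coefficients have bit size at most $\tau$, where $n,\tau\ge1$.
\begin{itemize}
\item[(a)] If $P$ has a real zero, then it has one of norm at most $2^{\tau2^{cn}}$.
\item[(b)] If $P$ is positive on $\{z\ge0\mid\sum_iz_i\le1\}$, then it is at least $2^{-\tau2^{cn}}$ there.
\end{itemize}
\end{lemma}

Part (a) is due to Grigoriev and Vorobjov~\cite{gv}; see also~\cite[Theorem~7]{bdlz}. Part (b) follows from~\cite[Theorem~1]{jp}, which gives the lower bound $2^{-(\tau+1)4^{n+1}}4^{-(n+1)4^{n+1}}$.

\begin{lemma}\label{lem:normal}
From a circuit describing an existential sentence over the reals, one can compute in polynomial time a quadratic system that is positive if the sentence is true and negative otherwise. The system is given by $N,m,D$ in binary and a circuit for $q_j(a,b)$. The numbers $N$ and $m$ are linear in the number of nodes of the sentence, and $D$ is an absolute constant.
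\end{lemma}
\begin{proof}
\emph{Step 1: equations.}
Take one unknown for each variable of the sentence and one for the value of each node, with truth values represented by $0$ and $1$. For leaves, arithmetic operations and connectives, the value is a polynomial of degree at most two in the corresponding variable or in the values of the children.

For a comparison of $u$ with $v$, add unknowns $\epsilon,\epsilon',r,r',r''$ and the equations
\[
\epsilon'=\epsilon^2,\qquad \epsilon\epsilon'=\epsilon,\qquad rr'=1,\qquad r''=r^2,\qquad v-u=\epsilon r''.
\]
These are always solvable, and they force $\epsilon\in\{-1,0,1\}$ to be the sign of $v-u$. The truth value $t$ of $u=v$, $u<v$ or $u\le v$ is then given by $t=1-\epsilon'$, $2t=\epsilon'+\epsilon$ or $2t=2-\epsilon'+\epsilon$, respectively. Require the root to have value $1$. (Malformed descriptions can be rejected as well. A local inconsistency yields the equation $1=0$, and cycles are excluded by a depth unknown that increases by one from parent to child.)

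After padding, we have $n$ equations $g_i(z)=0$ of degree at most two in $n$ unknowns, with $n$ linear in the number of nodes. They are solvable iff the sentence is true. Each has a bounded number of monomials and bounded integer coefficients.

\emph{Step 2: scaling.}
Apply Lemma~\ref{lem:real}(a) to $\sum_i g_i^2$. If $s$ is a sufficiently large fixed multiple of $n$, then the equations, when solvable, have a solution with $\sum_i|z_i|\le\frac14\,8^{2^s}$. Take new unknowns $z_i^+,z_i^-$ and $y_0,\dots,y_s$. Let $\Phi$ consist of the polynomials
\[
8y_0-1,\qquad y_{i+1}-y_i^2\quad(0\le i<s),\qquad y_s^2\,g_i\big((z^+-z^-)/y_s\big)\quad(1\le i\le n).
\]
All have degree at most two. A common zero has $y_i=8^{-2^i}\ne0$, so it yields a solution of the equations.

If the sentence is false, the sum of the squares of the members of $\Phi$ is therefore positive everywhere. It has $O(n)$ variables and coefficients of $O(\log n)$ bits. By Lemma~\ref{lem:real}(b), for a sufficiently large fixed multiple $s'>s$ of $n$, we then have
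\begin{equation}\label{eq:sep}
\max_{f\in\Phi}|f|\ge8^{-2^{s'}}
\end{equation}
at every nonnegative point with coordinate sum at most $1$.

\emph{Step 3: the system.}
Add unknowns $y_{s+1},\dots,y_{s'}$ and the polynomials $y_{i+1}-y_i^2$ for $s\le i<s'$. Add one or more slack unknowns, so that the number $N$ of unknowns is a power of two. Name the unknowns $x_0,\dots,x_{N-1}$, with $x_0=y_{s'}$. Add zero polynomials, so that the number $m$ of polynomials is a power of two. On probability vectors,
\[
\gamma+\sum_a\gamma_ax_a+\sum_{a,b}\gamma_{ab}x_ax_b=\sum_{a,b}(\gamma+\gamma_a+\gamma_{ab})x_ax_b .
\]
This turns the polynomials into forms $q_j$ with bounded integer coefficients. Each coefficient can be computed from $(j,a,b)$ in polynomial time by using the given circuit.

If the sentence is true, take the solution $z$ of Step~2. Put $y_i=8^{-2^i}$, and let $z^+$ and $z^-$ be the positive and negative parts of $y_sz$. These coordinates sum to at most $1/2$, and a slack unknown takes the remaining mass. Then $\rho(x)=0$ and $x_0>0$.

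If the sentence is false, let $x$ be any probability vector and put $\rho=\rho(x)$. If $\rho\ge1/8$, then $x_0\le1\le8\rho$. Otherwise, we claim that $y_i\le8^{-2^i}+2\rho$ for all $i$. This holds for $i=0$, and inductively
\[
y_{i+1}\le y_i^2+\rho\le8^{-2^{i+1}}+\big(4\cdot8^{-2^i}+4\rho+1\big)\rho\le8^{-2^{i+1}}+2\rho .
\]
By~\eqref{eq:sep}, it follows that $x_0=y_{s'}\le3\rho$.
\end{proof}

\begin{lemma}\label{lem:break}
Fix $\ell,h,h'$. The inequality $e_{M_1}(a,b)\ge e_{M_2}(a,b)$ holds for all $a,b\ge0$ iff it holds at the points $(a,b)=(M_i(o|h',\ell),M_i(o|h,\ell))$ for $i=1,2$ and all outputs $o$. For programs with at most $c$ coins, it therefore suffices to check the integers $0\le a,b\le2^c$.
\end{lemma}
\begin{proof}
Both sides are homogeneous and vanish on the axes. The rays through the listed nonzero points divide the quadrant into cones, and on each cone both sides are linear.
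\end{proof}

\section{Omitted Proofs}
\label{app:proofs}

Let $G$ be a bipartite graph with sides $0$ and $1$ and with colored edges. A cycle is \emph{rainbow} if its edges have distinct colors. We define two programs whose secret is an edge $h$ of $G$ and which toss one public coin $r$. The program $M_1^G$ outputs $(0,\bot)$ if $r=0$, and $(1,\text{the color of }h)$ if $r=1$. The program $M_2^G$ outputs $r$ and the endpoint of $h$ on side $r$.

\begin{lemma}\label{lem:rainbow}
If the support of a distribution $\mu$ contains no rainbow cycle, then $\ME[\mu](M_1^G)\le\ME[\mu](M_2^G)$. If $\mu$ is uniform on a rainbow cycle, then this inequality fails.
\end{lemma}
\begin{proof}
The inequality says that
\[
\max_h\mu(h)+\sum_{\text{colors }\kappa}\ \max_{h\text{ of color }\kappa}\mu(h)\ \le\ \sum_{\text{vertices }u}\ \max_{h\ni u}\mu(h).
\]
If $\mu$ is uniform on a rainbow cycle of length $n$, then the two sides are $1+1/n$ and $1$.

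Now suppose that the support contains no rainbow cycle, and let $S$ be a nonempty subset of it. One edge of each color that occurs in $S$ forms a forest. So the number of colors in $S$, plus one, is at most the number of vertices that $S$ touches. Apply this to $S=\{h\mid\mu(h)>t\}$ and integrate over $0\le t<\max_h\mu(h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:me}]
For the upper bound, compute both matrices. Guess $\ell$ and a map $\gamma$ from the outputs of $M_1$ to $\mathbb H$. Maximize
\[
\sum_o\pi(\gamma(o))M_1(o|\gamma(o),\ell)-\sum_ot_o
\]
over distributions $\pi$ and numbers $t_o$ with $t_o\ge\pi(h)M_2(o|h,\ell)$ for all $h$ and $o$. This is a linear program. Its optimum is positive for some guess iff $(M_1,M_2)\notin\CA{\ME}$. The time is polynomial in the size of the matrices, so the complement of $\CA{\ME}$ is in NEXP.

For the lower bound, we reduce from succinct 3SAT, which is NEXP-complete~\cite{papa}. In this problem, a circuit returns the literals of a clause from its binary index. By repeating clauses and literals, assume that there are $m\ge4$ clauses, indexed by $\mathbb Z_m$, that $m$ is a power of two, and that every clause has four literals. Number the $4m$ occurrences of literals. Two distinct occurrences \emph{conflict} if they lie in the same clause or are complementary.

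Take vertices $u_i$ for $i\in\mathbb Z_m$. For each occurrence $\alpha$ in clause $i$, add a path from $u_i$ to $u_{i+1}$ with new inner vertices and with $4m$ edges $(\alpha,\beta)$, one for each occurrence $\beta$ in order. The paths have even length, so the graph is bipartite. The side of a vertex is the parity of its position on a path. Give $(\alpha,\beta)$ and $(\beta,\alpha)$ the common color $\{\alpha,\beta\}$ when $\alpha$ and $\beta$ conflict. Give every other edge a color of its own.

A cycle consists of whole paths. It uses either two paths of one clause, or exactly one path of every clause. It is rainbow iff no two of its occurrences conflict. So a rainbow cycle exists iff the formula is satisfiable.

The edges correspond to all bit strings of length $2\log_2(4m)$, and their colors and endpoints can be computed in polynomial time from the circuit. Thus $M_1^G$ and $M_2^G$ can be constructed in polynomial time. By Lemma~\ref{lem:rainbow}, the formula is unsatisfiable iff $(M_1^G,M_2^G)\in\CA{\ME}$.
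\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ge}]
By Theorem~\ref{thm:rge} and Lemma~\ref{lem:break}, a violation is witnessed by $\ell,h,h'$ and integers $0\le a,b\le2^c$, where $c$ bounds the number of coins. For fixed $c$, the witness can be checked in polynomial time, and coNP-hardness holds already without coins~\cite{yt}. In general, $2^cM(o|h,\ell)$ is a \#P function. So $2^ce_M(a,b)$ is an exponential sum of nonnegative integers, each computable with a \#P oracle. It is therefore a $\#\mathrm P^{\#\mathrm P}$ function, and $\CA{\GE}\in\GEclass$.

For hardness, let $\phi(x,y,z)$ be a circuit with $y,z\in\{0,1\}^n$ and $n\ge1$. Let $f(x,y)$ be the number of $z$ that satisfy it, and let $t=2^{n-1}$. By the quantifier characterization of the counting hierarchy~\cite{wagner,toran}, it is $\GEclass$-complete to decide whether, for every $x$, at least half of the $y$ satisfy $f(x,y)>t$.

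Our programs have one secret bit $h$ and the low security input $x$. For $i=1,2$, let the program $G_i$ draw $y$ uniformly. It outputs $y$ with probability $\alpha_i$ if $h=0$, and with probability $\beta_i$ if $h=1$. Otherwise it outputs a symbol $\bot_h$. Here
\[
\alpha_1=\frac{2f(x,y)}{2^{n+2}},\qquad\beta_1=\frac{2t+2}{2^{n+2}},\qquad
\alpha_2=\frac{2f(x,y)+1}{2^{n+2}},\qquad\beta_2=\frac{2t+1}{2^{n+2}}.
\]
Each of these probabilities can be realized with $n+2$ coins and at most one evaluation of $\phi$. Fix $x$, and let
\[
g_i(a,b)=e_{G_i}^{x,0,1}(a,b)=2^{-n}\sum_y\min(a\alpha_i,b\beta_i).
\]
The difference $\min(\alpha_1,\beta_1)-\min(\alpha_2,\beta_2)$ is $2^{-n-2}$ if $f(x,y)>t$, and $-2^{-n-2}$ otherwise. So the condition on $x$ is equivalent to $g_1(1,1)\ge g_2(1,1)$.

We now make $(1,1)$ the only weights that matter. With probability $1/8$, the program $M_i$ runs $G_i$. Otherwise, $M_1$ outputs $h$ flipped with probability $1/4$, and $M_2$ outputs $h$ or $\bot$ with equal probability. The output records which branch was taken. By homogeneity, assume $\max(a,b)=1$, and put $s=\min(a,b)$. Then
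\[
e_{M_1}(a,b)-e_{M_2}(a,b)=\tfrac78\min\big(\tfrac s2,\tfrac{1-s}4\big)+\tfrac18\big(g_1(a,b)-g_2(a,b)\big).
\]
If $g_1(1,1)<g_2(1,1)$, this is negative at $a=b=1$. Suppose that $g_1(1,1)\ge g_2(1,1)$. We have $0\le g_i(a,b)\le s$ and $g_i(1,1)-(1-s)\le g_i(a,b)\le g_i(1,1)$. So $g_1(a,b)-g_2(a,b)\ge-\min(s,1-s)$, and the displayed difference is at least $(\frac7{32}-\frac18)\min(s,1-s)\ge0$. Hence $R^*(M_1,M_2)$ holds iff the condition holds for every $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ks}]
For each of the two measures, there is a pair $(M_1,M_2)\notin\CA{\Fl}$, without low security input, that satisfies the comparison under all distributions on at most $2k$ secrets. For $\ME$, apply Lemma~\ref{lem:rainbow} to a rainbow cycle of even length greater than $2k$. For $\SE$, apply Lemmas~\ref{lem:complete} and~\ref{lem:sound} to the positive system with $N=m=D=1$ and $q_0=0$, taking $\Lambda\ge\max(128,8k)$.

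Let $\Gamma_i\subseteq[\![M_i]\!]$ have size at most $k$. Choose a nonempty set $S$ of at most $2k$ secrets that contains all those mentioned in $\Gamma_1$ and $\Gamma_2$. Let $\iota:\mathbb H\to S$ be the identity on $S$, and let $M_i'$ run $M_i$ on $\iota(h)$. Then $\Gamma_i\subseteq[\![M_i']\!]$.

The Shannon flow of $M_i'$ under $\mu$ equals that of $M_i$ under the image of $\mu$ by $\iota$. For the min entropy, put $\mu'(s)=\max_{\iota(h)=s}\mu(h)$ for $s\in S$. Then
\[
\sum_o\max_h\mu(h)M_i'(o|h)=\sum_o\max_{s\in S}\mu'(s)M_i(o|s).
\]
In both cases, comparing $M_1'$ with $M_2'$ amounts to comparing $M_1$ with $M_2$ under a distribution on $S$. So $(M_1',M_2')\in\CA{\Fl}$, and $\Gamma_1,\Gamma_2$ do not witness the violation.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:det}]
Under $\pi\times U$, conditioning on $L$ does not change the initial uncertainty. The final uncertainty is that of the program that draws $L$ from coins and outputs $(L,O)$. Conversely, public coins can be read from such a low security input. So Theorems~\ref{thm:se} and~\ref{thm:me} apply. Both problems are coNEXP-hard, and $\mathrm{NP}\ne\mathrm{NEXP}$ by the nondeterministic time hierarchy theorem~\cite{sfm}.
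\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mat}]
The nondeterministic procedures in the proofs of Theorems~\ref{thm:se} and~\ref{thm:me} take time polynomial in the size of the matrices. This gives membership in $\forall\mathbb R$ and in coNP. If the two reductions start from an explicit sentence or formula, they produce polynomially many secrets and use a constant number of coins. The matrices can then be written down in polynomial time, which gives hardness. For $\GE$, Theorem~\ref{thm:rge} and Lemma~\ref{lem:break} leave polynomially many rational inequalities to check.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:incl}]
By Lemma~\ref{lem:hom}, we may fix $\ell$. The functions $u_{\ME}$ and $u_{\GE}$ agree on vectors with at most two nonzero entries. So $\CA{\ME}\subseteq R^*=\CA{\GE}$.

Next, let $\xi_h$, for $h\in\mathbb H$, be independent exponential random variables of mean $1$. We claim that, for every $a\ge0$,
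\begin{equation}\label{eq:race}
\mathbb E\,u_{\ME}\big((a_h/\xi_h)_h\big)=u_{\SE}(a).
\end{equation}
For any vector $b\ge0$,
\[
u_{\ME}(b)=\int_0^\infty\Big(\sum_h[b_h>t]-[\max_hb_h>t]\Big)\,dt ,
\]
and the integrand is nonnegative. Put $b_h=a_h/\xi_h$, take expectations, and substitute $z=1/t$. With $s=\sum_ha_h$, the left side of~\eqref{eq:race} becomes $\int_0^\infty g(z)z^{-2}\,dz$, where
\[
g(z)=\sum_h(1-e^{-a_hz})-(1-e^{-sz}).
\]
The function $g$ is bounded and is $O(z^2)$ at $0$. Integration by parts and Frullani's integral give
\[
\int_0^\infty\frac{g'(z)}z\,dz=\sum_{h:\,a_h>0}a_h\int_0^\infty\frac{e^{-a_hz}-e^{-sz}}z\,dz=\sum_{h:\,a_h>0}a_h\ln\frac s{a_h},
\]
which proves~\eqref{eq:race}. Summing over the outputs, we obtain $U_{\SE}(\mu,M)=\mathbb E\,U_{\ME}(\mu',M)$ for the random weights $\mu'(h)=\mu(h)/\xi_h$. By Lemma~\ref{lem:hom}, $\CA{\ME}\subseteq\CA{\SE}$. The examples of Section~\ref{sec:examples} give the strictness and the two non-inclusions.

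Finally, let $(M_1,M_2)$ lie in $\CA{\SE}$ or in $\CA{\GE}$, and consider uniform distributions on two secrets $h,h'$. If $M_2$ is deterministic and $M_2(h)=M_2(h')$, then $M_2$ leaks nothing, which forces $M_1(\cdot|h)=M_1(\cdot|h')$. If $M_1$ is deterministic and $M_1(h)\ne M_1(h')$, then $M_1$ reveals the secret, which forces $M_2(\cdot|h)$ and $M_2(\cdot|h')$ to have disjoint supports. In either case, $M_1(o'|h)=\sum_oM_2(o|h)W(o'|o)$ for some stochastic matrix $W$. Then
\[
\sum_{o'}\max_h\mu(h)M_1(o'|h)\le\sum_{o,o'}W(o'|o)\max_h\mu(h)M_2(o|h)=\sum_o\max_h\mu(h)M_2(o|h).
\]
So the pair lies in $\CA{\ME}$, and hence in all three relations.
\end{proof}

\end{document}
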